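\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\St}{\mathrm{St}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{How Many Variables Must Be Copied at Once: No Fixed Width Suffices for the Copy Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each application of the Copy Lemma duplicates several random variables jointly. We ask whether some fixed number of jointly copied variables, e.g., two, is enough to obtain everything that this lemma can prove. The answer is negative.

For every $k$ there is a linear information inequality in $O(k^3)$ variables that can be proven by copying $O(k^2)$ variables at a time, but not by copying at most $k$ variables at a time. The negative statement holds for any number of copy steps and any merging of variables, even if all valid information inequalities in $2k+2$ variables are accepted as axioms.
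\end{abstract}

\section{Introduction}

The entropies of all sub-tuples of $n$ jointly distributed random variables form a point in $\mathbb{R}^{2^n-1}$, called their \emph{entropy profile}. Such points satisfy the \emph{Shannon type} inequalities, i.e., the nonnegative combinations of instances of $I(A;B|C)\ge0$. Zhang and Yeung \cite{zy} found that they satisfy other linear inequalities as well. The standard tool for proving these is the Copy Lemma \cite{dfz}: one adds conditionally independent copies of some variables and applies Shannon type inequalities to the extended distribution. See \cite{csirmaz} for a survey.

A single step may copy several variables together, preserving their joint distribution. We call the number of new variables the \emph{width} of the step. For balanced inequalities, width one corresponds to the Ahlswede--K\"orner lemma \cite{kaced}. G\"urp{\i}nar and Romashchenko \cite{gr} pointed out that their bounds for the Ingleton score and for the V\'amos matroid rely on copying \emph{pairs}, and asked what makes such steps efficient. Chang's recent improvement of the Ingleton bound \cite{chang} also has width two.

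This leads to a question that, to our knowledge, has not been considered. \emph{Are pairs enough?} More generally, can wide steps always be replaced by a long sequence of steps of some fixed width? A narrow step is quite flexible: each copied variable may be an arbitrary tuple merged into one, and we may condition on any number of variables.

The closest known separation concerns single auxiliary variables. Matroids of rank three admit all iterated common information and Ahlswede--K\"orner extensions, whereas the non-Desargues matroid is not almost entropic, see \cite{bfp}. Yashfe \cite{yashfe} derives Desargues' theorem for almost entropic points by combining the Ahlswede--K\"orner lemma with the Copy Lemma. These results give no lower bound for proofs that may copy pairs.

In this paper we show that no fixed width is enough. For every $k$ we construct a point that survives all sequences of steps of width $k$ and is refuted by steps of width $2k^2+5k+5$. The proof is not computer-assisted.

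Several ingredients are borrowed from other areas. A parity system whose only violated equation can be moved to any vertex of a graph goes back to Tseitin \cite{tseitin}; see also \cite{cfi}. The outputs of this system form a multiparty version of the Popescu--Rohrlich box \cite{pr}. The refutation is an entropic form of the lower bounds for simultaneous messages in the number-on-the-forehead model \cite{prs,bgkl}. Finally, as in \cite{kr}, we use distributions that violate Ingleton's inequality while several information quantities are close to zero.

\subsection*{Notation:}
We write $[n]=\{1,\ldots,n\}$. Alphabets are finite, and logarithms are binary. A \emph{tuple} is a set of variables, and a list of tuples stands for their union. A \emph{point} on a set of variables $V$ assigns a real number $H(S)$ to each $S\subset V$, with $H(\emptyset)=0$. We use the usual abbreviations $H(A|B)$ and $I(A;B|C)$ for arbitrary points, and say that $B$ \emph{determines} $A$ if $H(A|B)=0$. A point is \emph{entropic} if it is an entropy profile, and $\bar\Gamma_n^*$ is the closure of the set of such points on $n$ variables.

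\section{Copy Programs and Their Width}

Let $B,D_1,\ldots,D_k$ be tuples in a set $V$ of random variables. The Copy Lemma \cite{dfz} adds $k$ variables $D'=(D'_1,\ldots,D'_k)$ sampled from the conditional distribution of $D=(D_1,\ldots,D_k)$ given $B$, independently of everything else. We call this a \emph{step of width $k$ over the base $B$}. Each $D_t'$ is a single variable, however large the tuple $D_t$ is. For $J\subset[k]$ put $D_J=(D_t)_{t\in J}$ and $D'_J=(D'_t)_{t\in J}$. The step gives the constraints
\begin{align}
H(S,D'_J)&=H(S,D_J)\quad (S\subset B,\ J\subset[k]),\label{eq:c1}\\
I(D';V|B)&=0.\label{eq:c2}
\end{align}

A \emph{copy program} is a finite sequence of steps, each of which may use all previously introduced variables. Its width is the maximal width of a step. A point \emph{passes} the program if it has an extension to the new variables that satisfies all Shannon type inequalities and the constraints \eqref{eq:c1}, \eqref{eq:c2} of every step. The program \emph{proves} an inequality if the inequality holds at all points that pass it.

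\begin{example}
The proof for the V\'amos matroid in \cite{gr} twice copies the two tuples $(S_0,S_1)$ and $(S_6,S_7)$. It has width two.
\end{example}

Let $\mathcal{C}_k(n)$ be the set of points on $n$ variables that pass every program of width at most $k$. These sets are closed convex cones, and
\[
\mathcal{C}_1(n)\supset\mathcal{C}_2(n)\supset\cdots\supset\bar\Gamma_n^*.
\]

\begin{theorem}\label{th:main}
For every $k\ge1$ there is a point $h$ on $O(k^3)$ variables with the following properties.
\begin{itemize}
\item[(a)] It passes every copy program of width at most $k$. Moreover, the extension can be chosen so that any $2k+2$ tuples of old and new variables have an entropic profile.
\item[(b)] It does not pass some copy program of width $2k^2+5k+5$ with $O(k^2)$ steps.
\end{itemize}
\end{theorem}

\begin{corollary}
For every $k\ge1$, some valid linear information inequality in $O(k^3)$ variables is proven by a program of width $2k^2+5k+5$, but is neither provable with width $k$ nor a limit of inequalities provable with width $k$. This remains true if the proofs of width $k$ may substitute arbitrary tuples into all valid inequalities in $2k+2$ variables.
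\end{corollary}
\begin{IEEEproof}
The points that pass the program from (b) form a projection of a polyhedral cone, hence a polyhedral cone. One of its defining inequalities is violated at $h$. By (a), all inequalities with the narrow proofs in question hold at $h$, and so do their limits.
\end{IEEEproof}

\begin{remark}
The cone $\mathcal{C}_k(n)$ is convex and invariant under permutations of the variables. Hence imposing the symmetries of a problem on the original variables, as in \cite{gr}, cannot give a bound better than the optimum over $\mathcal{C}_k(n)$.
\end{remark}

Throughout the proof we fix
\[
m=2k+3,\qquad s=2m+1.
\]
Informally, $h$ describes an impossible protocol for $m$ players. They want to compute an entry $Q=T_0[a_1]\cdots[a_m]$ of a large table. Player $j$ sees the table and all indices except $a_j$, and every two players share a random bit. The point $h$ asserts that each player announces one bit and the sum of these bits is $Q$.

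Such a protocol does exist if any one player is allowed to cheat. We will arrange that a tuple of variables can detect at most one possible cheater, and that narrow copies preserve this property.

\section{Tables with Witnesses}

We first construct a genuine distribution. An entropy profile does not say that $T$ is a table and $T[a]$ is one of its entries. We therefore add \emph{witnesses} $U_i$, whose entropies certify that a short message about $T$ says little about $(a,T[a])$.

\begin{lemma}\label{lem:wit}
Fix a finite alphabet $\Sigma$, an integer $N\ge1$, and $\varepsilon>0$. For some $\nu$, independent uniform variables $T\in\Sigma^\nu$ and $a\in[\nu]$ have an extension by $U=(U_1,\ldots,U_N)$ such that
\[
\sum_i H(U_i)-H(U)\le\varepsilon,\qquad I(T;a,T[a]\,|\,U_i)\le\varepsilon
\]
for all $i$.
\end{lemma}
\begin{IEEEproof}
We use the following fact. Let $\mu,\mu^*$ be distributions on a finite set, with $\mu^*$ supported inside the support of $\mu$. Choose $a\in[\nu]$ uniformly, and then independently choose $W_a\sim\mu^*$ and $W_c\sim\mu$ for $c\ne a$. As $\nu\to\infty$,
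\begin{equation}\label{eq:plant}
\KL(W\|\mu^\nu)\to0,\qquad I(a;W)\to\KL(\mu^*\|\mu),
\end{equation}
where $\KL$ is the Kullback--Leibler divergence. Indeed, the density of $W$ with respect to $\mu^\nu$ is $\frac1\nu\sum_c f(W_c)$, where $f=\mu^*/\mu$. Its second moment under $\mu^\nu$ is $1+\mathrm{Var}_\mu(f)/\nu$, so the first limit follows from Jensen's inequality. The second follows since the two quantities in \eqref{eq:plant} add up to $\KL(\mu^*\|\mu)$.

Fix $0<p<1$ and define two distributions of a column $(x,u_1,\ldots,u_N)$. Under $\mu$ the $u_i$ are independent; each is a blank with probability $1-p$ and otherwise is uniform in $\Sigma$. The symbol $x$ is the first non-blank $u_i$, or a fresh uniform symbol if all of them are blank. Under $\mu^*$ the symbol $x$ is uniform and $u_1=\cdots=u_N=x$.

Sample $a$ and $\nu$ columns as above, and call the rows $T,U_1,\ldots,U_N$. Since $x$ is uniform in both cases, $T$ is uniform and independent of $a$.

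The quantity $\sum_iH(U_i)-H(U)$ is at most the divergence of $U$ from any distribution with independent rows. So it tends to zero by \eqref{eq:plant}, applied to the last $N$ rows. Next, $T[a]=U_i[a]$, and therefore
\[
I(T;a,T[a]\,|\,U_i)=I(a;T,U_i)-I(a;U_i).
\]
By \eqref{eq:plant}, applied to two rows and to one row, this tends to $-\mathbb{E}_{\mu^*}\log\mu(x|u_i)$. The limit is at most $-(N-1)\log(1-p)$, because $x=u_i$ whenever $u_i$ is the only non-blank symbol. It remains to take $p$ small and then $\nu$ large.
\end{IEEEproof}

\begin{lemma}\label{lem:sdpi}
For tuples $z,d,T$ and $U=(U_1,\ldots,U_N)$, the conditions
\begin{gather*}
I(z;d,U|T)=0,\qquad \textstyle\sum_iH(U_i)-H(U)\le\varepsilon,\\
I(T;d|U_i)\le\varepsilon\quad\text{for all } i,
\end{gather*}
together with Shannon type inequalities, imply
\[
I(z;d)\le I(z;T)/N+2\varepsilon.
\]
\end{lemma}
\begin{IEEEproof}
For each $i$,
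\begin{align*}
I(z;d)&\le I(z;U_i)+I(T;d|U_i)+I(z;d|T,U_i)\\
&\le I(z;U_i)+\varepsilon.
\end{align*}
Average over $i$ and use
\[
\textstyle\sum_iI(z;U_i)\le\sum_iH(U_i)-H(U|z)\le\varepsilon+I(z;U)
\]
and $I(z;U)\le I(z;T)$.
\end{IEEEproof}

\smallskip
Now put $N=s^2$, $\varepsilon=1/(4s)$, and $\Sigma_m=\{0,1\}$. For $l=m,\ldots,1$ apply Lemma~\ref{lem:wit} to $\Sigma_l$, obtaining a length $\nu_l$, and let $\Sigma_{l-1}=\Sigma_l^{\nu_l}$. Take independent uniform $T_0\in\Sigma_0$ and $a_l\in[\nu_l]$, and define
\[
T_l=T_{l-1}[a_l],\qquad Q=T_m.
\]
Each $T_l$ is uniform and independent of $a_l$. Attach to $(T_{l-1},a_l)$ the witnesses $U_l=(U_{l,1},\ldots,U_{l,N})$ from Lemma~\ref{lem:wit}. We realize them as functions of $(T_{l-1},a_l,\xi_l)$, where $\xi_l$ is a fresh independent random variable, and write $X_l=(a_l,\xi_l)$.

We call $T_l,a_l,\xi_l,U_{l,i}$ the \emph{source variables}. There are $O(m^3)$ of them. Note that $T_0,X_1,\ldots,X_m$ are independent.

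\section{Narrow Copies Cannot Locate the Defect}

In this section we define $h$ and prove Theorem~\ref{th:main}(a).

\subsection{Locked systems}

Let $E$ be the set of edges of the complete graph on $[m]$, and let $G=\mathbb{F}_2^E$. We identify elements of $G$ with sets of edges. A \emph{cycle} is an element of $G$ in which all vertices have even degree. The \emph{star} $\St(j)$ consists of all edges at its \emph{center} $j$.

A \emph{scope} is one of the following: the empty set, a single edge, a star, or $E$. An intersection of scopes is a scope. The \emph{lock} of an edge $e$ is
\[
L_e=\bigl(T_0,(a_i)_{i\notin e}\bigr).
\]

A \emph{locked system} consists of a finite set $V$ of variables that includes the source variables, and of $m$ joint distributions $P_1,\ldots,P_m$ of $V$, all of which extend the source distribution. Each $v\in V$ has a scope $\sigma(v)$ and an action of $G$ on its alphabet. The group acts on values of tuples coordinatewise. Let $\tau_{ij}$ be the transformation of the values of $V$ that applies the edge $ij$ if $Q=1$ and does nothing if $Q=0$. We require the following.
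\begin{itemize}
\item[(L1)] Edges outside $\sigma(v)$ act trivially on $v$. The source variables have empty scope.
\item[(L2)] If $e\in\sigma(v)$, then some $G$-invariant function of $v$ equals $L_e$ almost surely under every $P_j$.
\item[(L3)] Every $P_j$ is invariant under all cycles, and $\tau_{ij}$ maps $P_i$ to $P_j$ for $i\ne j$.
\end{itemize}

For a tuple $S$, let $\sigma(S)$ be the smallest scope containing $\bigcup_{v\in S}\sigma(v)$. Properties (L1) and (L2) extend to tuples. Indeed, if this union is nonempty, then $T_0$ is an invariant function of $S$, and so is every $a_i$ such that $i$ is not a common vertex of all edges of the union. In particular,
\begin{equation}\label{eq:knowsQ}
\sigma(S)=E\ \Longrightarrow\ Q\text{ is an invariant function of }S.
\end{equation}

We say that a vertex $j$ is \emph{good} for $S$ if $\sigma(S)\ne\St(j)$. At most one vertex is not good for $S$.

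\begin{claim}\label{cl:agree}
The entropy of $S$ under $P_j$ is the same for all vertices $j$ that are good for $S$.
\end{claim}
\begin{IEEEproof}
Let $i\ne j$ be good. If $\sigma(S)=E$, then by \eqref{eq:knowsQ} the map $\tau_{ij}$ induces an involution on the values of $S$, which preserves entropy. If $ij\notin\sigma(S)$, then $\tau_{ij}$ does not change $S$. The only remaining case is $\sigma(S)=\{ij\}$. Then for a third vertex $r$ neither $\tau_{ir}$ nor $\tau_{rj}$ changes $S$.
\end{IEEEproof}

We take this common value as $H(S)$, and call the resulting point the \emph{majority profile} of the system.

\begin{claim}\label{cl:local}
In the majority profile, any $m-1$ tuples have an entropic profile. In particular, all Shannon type inequalities hold.
\end{claim}
\begin{IEEEproof}
Let each tuple whose scope is a star give weight $1$ to its center. Let each tuple whose scope is a single edge give weight $1/2$ to both ends. If a union of some of the tuples has scope $\St(j)$, then either one of them has scope $\St(j)$, or two of them have scopes that are single edges at $j$. So $j$ has weight at least $1$.

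The total weight is at most $m-1$. Hence some $j$ is good for all unions, and $P_j$ realizes the required profile. Finally, $I(A;B|C)$ involves only three tuples.
\end{IEEEproof}

\subsection{The point $h$}

We add to the source variables $Z_e$ for $e\in E$ and $Y_j$ for $j\in[m]$. Under $P_r$, take uniform bits $w_e$, independent of each other and of the source, and put
\begin{equation}\label{eq:tseitin}
Z_e=(L_e,w_e),\qquad
Y_j=\begin{cases}\sum_{e\ni j}w_e,& j\ne r,\\ \sum_{e\ni j}w_e+Q,& j=r,\end{cases}
\end{equation}
with addition modulo $2$. The bits $w_e$ are \emph{not} separate variables of the system.

The scope of $Z_e$ is $\{e\}$, and the edge $e$ acts on it by flipping $w_e$. All other scopes are empty. Properties (L1) and (L2) are immediate. A cycle preserves the sums in \eqref{eq:tseitin}, and adding $Q$ to $w_{ij}$ moves the defect from $i$ to $j$. This gives (L3).

We define $h$ as the majority profile of this system. It has $O(m^3)=O(k^3)$ variables.

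\subsection{One copy step}

\begin{lemma}\label{lem:step}
Consider a locked system on $V$ with $\sigma(V)=E$, and a copy step of width at most $k$. The system can be extended to a locked system on $(V,D')$ whose majority profile extends the old one and satisfies \eqref{eq:c1} and \eqref{eq:c2}.
\end{lemma}
\begin{IEEEproof}
\emph{A spare vertex.} If $\sigma(B)=E$, let $r$ be any vertex. Otherwise, among the scopes of $B,D_1,\ldots,D_k$, mark the center of each star and both ends of each single edge. At most $2k+2=m-1$ vertices are marked. Let $r$ be an unmarked one.

\emph{A linear map.} We define a linear map $\pi:G\to G$. If $\sigma(B)=E$, it is the identity. Otherwise $\pi(e)=0$ for $e\notin\sigma(B)$, and
\begin{itemize}
\item if $\sigma(B)=\{ij\}$, then $\pi(ij)=ij+ir+jr$;
\item if $\sigma(B)=\St(j)$, then $\pi(jr)=jr$, and $\pi(ij)=ij+ir$ for $i\ne j,r$.
\end{itemize}
This map has three properties.
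\begin{itemize}
\item[(P1)] For all $\varphi\in G$, the sets $\pi(\varphi)$ and $\varphi$ agree on $\sigma(B)$.
\item[(P2)] It maps cycles to cycles.
\item[(P3)] If $e\notin\sigma(B)\cap\sigma(D_t)$, then $\pi(e)$ is disjoint from $\sigma(D_t)$.
\end{itemize}
Property (P1) is clear. For (P2), only the case of a star needs a comment: a cycle has an even number of edges at $j$, and each of them is mapped to a path from $j$ to $r$.

In (P3) we may assume $\sigma(B)\ne E$ and $e\in\sigma(B)\setminus\sigma(D_t)$. Every edge of $\pi(e)$ other than $e$ joins $r$ to an end of $e$. If $\sigma(D_t)$ is a single edge, it does not contain $r$. If it is a star, its center is neither $r$ nor an end of $e$. This proves (P3).

\emph{The extension.} The variable $D'_t$ has the alphabet of the tuple $D_t$. We let $\varphi\in G$ act on it as $\pi(\varphi)$ acts on $D_t$, and put
\[
\sigma(D'_t)=\sigma(B)\cap\sigma(D_t).
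\]
Then (L1) follows from (P3). We extend $P_r$ by the Copy Lemma, i.e., we sample $D'$ from
\[
\kappa(d|b)=P_r(D=d\,|\,B=b).
\]
For $j\ne r$ we define the new $P_j$ as the image of the new $P_r$ under $\tau_{rj}$. Its marginal on $V$ is the old $P_j$, so the majority profile on $V$ is unchanged.

To check (L2), let $e\in\sigma(B)\cap\sigma(D_t)$. There are invariant functions $f,g$ with $f(D_t)=g(B)=L_e$ almost surely. Under $P_r$ the pairs $(B,D_t')$ and $(B,D_t)$ have the same distribution, so $f(D'_t)=g(B)=L_e$. Both $f(D'_t)$ and $L_e$ are unaffected by $\tau_{rj}$. Hence they are equal under every $P_j$.

To check (L3), let $c$ be a cycle. By (P2), the distribution of $(B,D)$ under $P_r$ is invariant under $\pi(c)$. By (P1), $c$ and $\pi(c)$ act on $B$ in the same way. Thus, for every $b$ of positive probability,
\[
\kappa\bigl(\pi(c)d\,|\,cb\bigr)=\kappa\bigl(\pi(c)d\,|\,\pi(c)b\bigr)=\kappa(d|b).
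\]
So the new $P_r$ is invariant under $c$. The same holds for all $P_j$, since $c$ commutes with $\tau_{rj}$.

For distinct $i,j,r$, the map $\tau_{ij}\tau_{ri}$ differs from $\tau_{rj}$ by an application of the triangle $ij+ir+jr$ on the event $Q=1$. This operation preserves $P_r$, because the triangle preserves both $P_r$ and $Q$. Hence $\tau_{ij}$ maps $P_i$ to $P_j$. The cases $r\in\{i,j\}$ hold since $\tau_{ij}$ is an involution.

\emph{The constraints.} The tuples $B$ and $(B,D')$ have scope $\sigma(B)$, while $V$ and $(V,D')$ have scope $E$. So $r$ is good for all four, and \eqref{eq:c2} is inherited from $P_r$.

Suppose $\sigma(B)\ne E$. We claim that $r$ is good for every tuple $(S,D_J,D'_{J'})$ with $S\subset B$. If its scope were $\St(r)$, then $\sigma(D_t)\subset\St(r)$ for $t\in J$. By the choice of $r$, these scopes would be empty. The scope of the whole tuple would then be contained in $\sigma(B)$, which does not contain $\St(r)$. This contradiction proves the claim, and \eqref{eq:c1} is inherited from $P_r$.

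Suppose $\sigma(B)=E$. Then $D'_t$ has the same scope and the same action as $D_t$. By \eqref{eq:knowsQ}, $\tau_{rj}$ acts on $(B,D)$ and on $(B,D')$ by one and the same map. So these two tuples have the same distribution under every $P_j$. Since $(S,D_J)$ and $(S,D'_J)$ have the same scope, we again obtain \eqref{eq:c1}.
\end{IEEEproof}

Theorem~\ref{th:main}(a) follows by applying Lemma~\ref{lem:step} to the steps of a program one by one, and then using Claim~\ref{cl:local}.

\begin{remark}
The same argument gives the exchange equalities $H(S,D_J,D'_{J'})=H(S,D_{J'},D'_J)$ for $S\subset B$, which are used in \cite{chang}. So they may also be added to the narrow proofs.
\end{remark}

\section{Wide Copies Refute the Point}

We now prove Theorem~\ref{th:main}(b). We describe a program and suppose that $h$ passes it. All quantities below refer to the corresponding extension of $h$, and we use only Shannon type inequalities and the constraints \eqref{eq:c1}, \eqref{eq:c2}. On the source variables this extension coincides with the true entropy profile.

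The program eliminates the players $m,m-1,\ldots,1$ in turn. At \emph{stage} $l$, where $m\ge l\ge0$, we have tuples $R$, $A$, $Z_e$ ($e\in E$) and $Y_1,\ldots,Y_l$. Informally, $R$ holds the copied indices, $A$ holds the copied answers, and $Z_e$, $Y_j$ now denote bundles of copies of the original variables with these names. Put
\[
M=s^{m-l},\qquad K_e=\bigl(T_0,R,(a_i)_{i\le l,\ i\notin e}\bigr).
\]
We maintain three conditions.
\begin{itemize}
\item[(i)] The following equality holds:
\begin{multline*}
H\bigl(T_0,X_1,\ldots,X_l,R,(Z_e)_{e\in E}\bigr)\\
=H(T_0)+\sum_{i\le l}H(X_i)+H(R)+\sum_{e\in E}H(Z_e|K_e).
\end{multline*}
\item[(ii)] $A$ is determined by $(T_l,R)$, and each $Y_j$ is determined by $(Z_e)_{e\ni j}$. Each of $A,Y_1,\ldots,Y_l$ has entropy at most $M$.
\item[(iii)] $I(A;Y_1,\ldots,Y_l|R)\ge M\bigl(1-2(m-l)/s\bigr)$.
\end{itemize}

In (i) the inequality ``$\le$'' is of Shannon type. The equality persists if we delete some of $T_0,X_i,R,Z_e$ from both sides, provided that $K_e$ is kept for every remaining $Z_e$. Indeed, when the deleted tuples are put back, with the $Z_e$ last, each of them increases the left side by at most its term on the right. In particular, $T_0,X_1,\ldots,X_l,R$ are independent.

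\begin{claim}\label{cl:start}
Conditions (i)--(iii) hold at stage $m$ with $R=\emptyset$, $A=Q$, and the original $Z_e$, $Y_j$.
\end{claim}
\begin{IEEEproof}
No tuple in (i) has a star as its scope, so we may evaluate (i) under $P_1$. There it says that the bits $w_e$ are independent of each other and of the source.

The tuples $(Z_e)_{e\ni j}$ and $(Y_j,(Z_e)_{e\ni j})$ have scope $\St(j)$. We evaluate them under $P_r$ with $r\ne j$, where $Y_j=\sum_{e\ni j}w_e$. The remaining assertions of (ii) hold since $Q=T_m$ and the $Y_j$ are bits.

The variables in (iii) have empty scope, and $\sum_jY_j=Q$ under every $P_r$. So the mutual information in (iii) equals $1$.
\end{IEEEproof}

\begin{lemma}\label{lem:round}
For $l\ge1$, one can pass from stage $l$ to stage $l-1$, preserving (i)--(iii), by $s$ copy steps of width at most $\binom m2+2$.
\end{lemma}
\begin{IEEEproof}
\emph{The steps.} Let
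\begin{align*}
B&=\bigl(T_0,X_1,\ldots,X_{l-1},R,(Z_e)_{e\ni l},T_{l-1},Y_l\bigr),\\
D&=\bigl(a_l,\ A,\ (Z_e)_{e\not\ni l},\ Y_1,\ldots,Y_{l-1}\bigr).
\end{align*}
The list $D$ has $2+\binom{m-1}2+(l-1)\le\binom m2+2$ items. For $t=1,\ldots,s$ we make a copy $D^t$ of this list over the base $(B,D^{<t})$, where $D^{<t}=(D^1,\ldots,D^{t-1})$. We denote its items by $a^t,A^t,Z_e^t,Y_j^t$. The tuples of the next stage are
\begin{gather*}
R^*=(R,a^1,\ldots,a^s),\qquad A^*=(A^1,\ldots,A^s),\\
Y_j^*=(Y_j^1,\ldots,Y_j^s)\quad (j<l),\\
Z_e^*=\begin{cases}Z_e,& l\in e,\\ (Z_e^1,\ldots,Z_e^s),& l\notin e.\end{cases}
\end{gather*}
We write $K_e^*$ for the next value of $K_e$.

Let $V$ be the set of variables present before these steps. By \eqref{eq:c2} and the chain rule,
\begin{equation}\label{eq:ind}
I(D^1,\ldots,D^s;V|B)=0.
\end{equation}
Together with \eqref{eq:c1}, this gives
\begin{equation}\label{eq:incr}
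H(D^t|B,D^{<t})=H(D|B,D^{<t})=H(D|B).
\end{equation}

\emph{Condition (ii).} The tuple $A$ is determined by $(T_{l-1},R,a_l)$, so by \eqref{eq:c1} $A^t$ is determined by $(T_{l-1},R,a^t)$. Similarly, $Y_j^t$ is determined by $Z_{jl}$ and those $Z_e^t$ with $j\in e$, $l\notin e$. The entropies of $A^*$ and $Y_j^*$ are at most $sM$. This proves (ii) for the next stage.

\emph{Condition (i).} The tuples $T_{l-1}$ and $Y_l$ are determined by the rest of $B$. Also, for $e\ni l$ the tuple $K_e$ does not contain $a_l$. Hence (i) and the observation after it give
\begin{gather}
\begin{split}
H(B)={}&H(T_0)+\sum_{i<l}H(X_i)+H(R)\\
&+\sum_{e\ni l}H(Z_e|K_e),
\end{split}\label{eq:B}\\
I(X_l;B)=0,\label{eq:free}\\
H\bigl((Z_e)_{e\not\ni l}\,|\,B,X_l\bigr)=\sum_{e\not\ni l}H(Z_e|K_e).\notag
\end{gather}
By the last two equalities,
\begin{equation}\label{eq:DB}
H(D|B)\ge H(a_l)+\sum_{e\not\ni l}H(Z_e|K_e).
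\end{equation}

The tuple $(T_0,X_1,\ldots,X_{l-1},R^*,(Z_e^*)_{e\in E})$ determines $B$ and all $D^t$. By \eqref{eq:incr}, its entropy is at least $H(B)+sH(D|B)$. On the other hand, by subadditivity and \eqref{eq:c1},
\begin{align*}
H(R^*)&\le H(R)+sH(a_l),\\
H(Z_e^*|K_e^*)&\le H(Z_e|K_e)&&\text{if } l\in e,\\
H(Z_e^*|K_e^*)&\le sH(Z_e|K_e)&&\text{if } l\notin e.
\end{align*}
Comparing with \eqref{eq:B} and \eqref{eq:DB}, we obtain the inequality ``$\ge$'' in (i) for the next stage. The opposite inequality always holds.

\emph{Condition (iii).} Here we use the witnesses. Put
\[
d=(a_l,T_l),\qquad z_t=(R,a^1,A^1,\ldots,a^{t-1},A^{t-1}).
\]
By \eqref{eq:ind} and \eqref{eq:free}, $X_l$ is independent of $(B,D^{<t})$, which contains $T_{l-1}$ and $z_t$. Since $(T_{l-1},X_l)$ determines $d$ and $U_l$, we get
\[
I(z_t;d,U_l|T_{l-1})=0.
\]
By (i) for the next stage, $R^*$ is independent of $T_{l-1}$. So $I(z_t;T_{l-1})\le(t-1)M$. Lemma~\ref{lem:sdpi} with $N=s^2$ and $\varepsilon=1/(4s)$ now gives
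\begin{equation}\label{eq:leak}
\sum_{t=1}^sI(z_t;d)\le\sum_{t=1}^s\Bigl(\frac{(t-1)M}{s^2}+\frac1{2s}\Bigr)\le M.
\end{equation}

By (i), $R$ is independent of $(a_l,T_l)$. Since $a_l$ is independent of $T_l$, it is independent of $(T_l,R)$, and hence of $(A,R)$. The tuple $z_t$ lies in the base of the $t$-th step, and $(a_l,A)$ is determined by $(d,R)$. Therefore
\begin{align*}
H(a^t,A^t|z_t)&=H(a_l,A|z_t)\\
&=H(a_l,A|R)-I(a_l,A;z_t|R)\\
&\ge H(a_l)+H(A|R)-I(d;z_t).
\end{align*}
We sum over $t$, use \eqref{eq:leak}, and subtract $H(a^1,\ldots,a^s|R)\le sH(a_l)$. This yields
\begin{equation}\label{eq:low}
H(A^*|R^*)\ge sH(A|R)-M.
\end{equation}
Finally, $Y_l$ and $R$ lie in the base of every step, so
\begin{align}
&H(A^*|Y_1^*,\ldots,Y_{l-1}^*,R^*)\notag\\
&\quad\le H(Y_l)+\sum_{t=1}^sH(A^t|Y_1^t,\ldots,Y_{l-1}^t,Y_l,R)\notag\\
&\quad\le M+sH(A|Y_1,\ldots,Y_l,R).\label{eq:up}
\end{align}
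Subtracting \eqref{eq:up} from \eqref{eq:low} and using (iii), we get
\begin{align*}
I(A^*;Y_1^*,\ldots,Y^*_{l-1}|R^*)&\ge sI(A;Y_1,\ldots,Y_l|R)-2M\\
&\ge sM\bigl(1-2(m-l+1)/s\bigr).
\end{align*}
This is (iii) for stage $l-1$.
\end{IEEEproof}

We start from Claim~\ref{cl:start} and apply Lemma~\ref{lem:round} $m$ times. At stage $0$ no tuples $Y_j$ are left, and (iii) becomes
\[
0\ge s^m(1-2m/s),
\]
which is false for $s=2m+1$. Thus $h$ does not pass this program. The program has $ms=O(k^2)$ steps and width $\binom m2+2=2k^2+5k+5$. Theorem~\ref{th:main} is proven.

\section{Conclusion and perspectives}

\paragraph{Consecutive widths}
Theorem~\ref{th:main} shows that the hierarchy $\mathcal{C}_1,\mathcal{C}_2,\ldots$ has infinitely many distinct levels. We have not shown that every two consecutive levels differ. The quadratic gap comes from Lemma~\ref{lem:round}, where the variables of almost all edges are copied together.

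\paragraph{A fixed number of variables}
The number of variables in our examples grows with $k$. It remains open whether the sequence $\mathcal{C}_k(n)$ stabilizes for each fixed $n$, and in particular whether pairs are enough for inequalities in four variables.

\paragraph{Other extension rules}
Our lower bound concerns copy steps, supplemented by all valid inequalities in $2k+2$ variables. It does not cover proofs that interleave narrow copies with Ahlswede--K\"orner extensions. It would be interesting to know whether $h$ survives such proofs as well.

\end{document}
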